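# A Short Proof of the Minimal Divergence for Border Rank-2 Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf w$ be a real or complex tensor of order $d\ge3$ with border rank 2 and rank larger than 2. Hackbusch proved that a two-term approximation of $\mathbf w$ with small error $\varepsilon$ needs terms of size $\gtrsim\varepsilon^{-1/2}$. We give a short proof of this theorem. One quadratic equation per direction shows that, up to $O(\sqrt\varepsilon)$, the normalised factors of both terms lie on finitely many fixed lines. The bound follows by moving the factors onto these lines. No subsequences, normal forms or comparisons of convergence rates are needed. As in the original work, the result extends to Banach tensor spaces whose norm lies between the injective and the projective norm, up to constants. A supplement proves the matching upper bound and, for the Euclidean space $\otimes^d\mathbb K^2$, a uniform version of the lower bound.

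*Mathematics Subject Classification:* 15A69, 14N07, 46A32

*Keywords:* tensor approximation, border rank, diverging terms, matrix pencils

## 1 Introduction

A tensor may be approximable to any accuracy by sums of two elementary tensors without being such a sum. The two terms then become large and almost cancel. Their rate of growth determines how many digits a computation loses.

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $\mathbf V=\bigotimes_{j=1}^dV_j$ with $d\ge3$. The products $\bigotimes_{j=1}^d v_j$, including zero, are called elementary, and $\mathcal R_2$ is the set of sums of two elementary tensors. For the standard example take the unit vectors $e_1,e_2\in\mathbb K^2$ and

$$\mathbf w=\frac{\mathsf d}{\mathsf dt}\otimes^d(e_1+te_2)\Big|_{t=0}.\tag{1.1}$$

This tensor is not in $\mathcal R_2$ (cf. De Silva–Lim [3] for $d=3$). The centred difference quotient with step $t$ has error $O(t^2)$ and two terms of size $O(1/t)$. Hence terms of size $O(\varepsilon^{-1/2})$ suffice for the accuracy $\varepsilon$.

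Hackbusch [7, Theorem 4.1] showed that no tensor in $\overline{\mathcal R_2}\setminus\mathcal R_2$ admits slower growth. His proof extracts subsequences along which the factors of the two terms merge. It then compares their rates and signs in five cases, and finally adapts these cases to the complex field.

Our proof looks at a single approximation $\mathbf w\approx\mathbf x+\mathbf y$. A contraction annihilating one factor of $\mathbf x$ leaves an almost elementary tensor. That factor is therefore an approximate zero of a quadratic form which depends only on $\mathbf w$, and so it lies within $O(\sqrt\varepsilon)$ of one of two fixed lines. Moving all factors onto these lines changes $\mathbf x+\mathbf y$ by $O(\sqrt\varepsilon\,(\|\mathbf x\|+\|\mathbf y\|))$. The new tensor belongs to a fixed *closed* subset of $\mathcal R_2$, which has a positive distance from $\mathbf w$.

The individual tools are classical. Removing a term by a contraction is the substitution method (cf. [2]). Determinants of pencils of slices are a standard device for tensor rank (cf. Ja'Ja' [8] and [3]). The square-root sensitivity of a double root is familiar from eigenvalue perturbation (cf. Wilkinson [10]). The contribution of this note is their combination with the last step above, which we have not seen elsewhere.

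Two recent preprints are related. Xie [11] shows that, for a complex tensor of order $d$ and rank $>2$, the equations of a two-term decomposition have a Nullstellensatz certificate of degree $3d$. Evaluating it at equally scaled factors gives another route to the exponent $1/2$ over $\mathbb C$. That route needs an explicit base certificate, a transfer lemma and the classical geometry of rank-two tensors. Liu [9, §S6.2] obtains the lower bound $\varepsilon^{-1/3}$ for three-term approximations of (1.1) with $d=4$, also by a determinant estimate. Liu notes that this bound follows from a theorem in another work as well, which we have not consulted. We treat two terms only.

In §2 we define the divergence and recall the known statements. The passage from Banach spaces to $\otimes^d\mathbb K^2$ is given in §3. The new proof is contained in §§4.2–4.3 and uses nothing from the other sections. In §5 we add the upper bound and the dependence of the constant on $\mathbf w$.

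## 2 Divergence Behaviour of the Two-Term Format

The tensors of border rank 2 and rank $>2$ form the set $\mathcal B:=\overline{\mathcal R_2}\setminus\mathcal R_2$. Following [7, (2.4) and (3.1)], we measure the divergence by

$$\delta(\mathbf w,\varepsilon):=\inf\Big\{\sqrt{\|\mathbf x\|^2+\|\mathbf y\|^2}\ :\ \mathbf x,\mathbf y\text{ elementary},\ \|\mathbf w-\mathbf x-\mathbf y\|<\varepsilon\Big\}.\tag{2.1}$$

The space $\otimes^d\mathbb K^2$ with the Euclidean norm is called the *model space*.

In finite dimensions, compactness yields $\delta(\mathbf w,\varepsilon)\to\infty$ as $\varepsilon\to0$ for each $\mathbf w\in\mathcal B$ (cf. [3, Proposition 4.8]). With $\partial\mathcal B:=\overline{\mathcal B}\setminus\mathcal B$, there is even a divergent function $\delta_1$ such that

$$\delta(\mathbf w,\varepsilon)\ge\operatorname{dist}(\mathbf w,\partial\mathcal B)\,\delta_1(\varepsilon)\qquad\text{for all }\mathbf w\in\mathcal B\text{ with }\|\mathbf w\|=1\tag{2.2}$$

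(cf. [6] and [7, Theorem 2.2]). Neither statement gives a rate, and neither is used below.

The theorem to be reproved, [7, Theorem 4.1], says that a tensor $\mathbf w\in\overline{\mathcal R_2}$ of the model space with $\delta(\mathbf w,\varepsilon)=o(\varepsilon^{-1/2})$ belongs to $\mathcal R_2$. We obtain it in the form $\delta(\mathbf w,\varepsilon)\gtrsim\varepsilon^{-1/2}$ for all $\mathbf w\in\mathcal B$ (cf. Corollary 4.2).

## 3 Infinite Dimensions

This section is needed only for spaces other than the model space. Let the $V_j$ be Banach spaces. Let $\mathbf V$ be the completion of their algebraic tensor product in a norm satisfying

$$\Big\|\bigotimes_{j=1}^dv_j\Big\|\le C_\otimes\prod_{j=1}^d\|v_j\|,\qquad\Big\|\bigotimes_{j=1}^d\varphi_j\Big\|^*\le C_\otimes^*\prod_{j=1}^d\|\varphi_j\|^*\qquad(v_j\in V_j,\ \varphi_j\in V_j^*).\tag{3.1}$$

In finite dimensions every norm qualifies.

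We quote one fact from Falcó–Hackbusch [5]: *under (3.1), the union of all spaces $\bigotimes_{j=1}^dU_j$ with subspaces $U_j\subset V_j$ of dimension $\le2$ is closed in $\mathbf V$.* In finite dimensions this is just the lower semicontinuity of the matrix rank. The following reduction is that of [7, §3], without explicit constants.

**Proposition 3.1** *Assume (3.1) and $\mathbf w\in\mathcal B$. There are a tensor $\mathbf w_0$ in the set $\mathcal B$ of the model space and a number $\kappa>0$ such that, for all $\varepsilon>0$,*

$$\delta(\mathbf w_0,\kappa\varepsilon)\le\kappa\,\delta(\mathbf w,\varepsilon),\qquad\delta(\mathbf w,\kappa\varepsilon)\le\kappa\,\delta(\mathbf w_0,\varepsilon).$$

**Proof.** The closed union above contains $\mathcal R_2$, so $\mathbf w\in\bigotimes_jU_j$ with $\dim U_j\le2$. Extend the coordinate functionals of a basis of $U_j$ by the Hahn–Banach theorem. This gives bounded linear maps $P_j:V_j\to\mathbb K^2$ and $S_j:\mathbb K^2\to V_j$ with $S_jP_j=\mathrm{id}$ on $U_j$.

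The map $\mathbf P:=\bigotimes_jP_j$ is bounded by (3.1), and $\mathbf S:=\bigotimes_jS_j$ is bounded since its domain has finite dimension. Both preserve elementary tensors. Hence $\mathbf w_0:=\mathbf P\mathbf w$ lies in $\overline{\mathcal R_2}$. It is not in $\mathcal R_2$, because $\mathbf S\mathbf w_0=\mathbf w$. Applying $\mathbf P$ and $\mathbf S$ to the pairs in (2.1) proves the inequalities with $\kappa=\max\{\|\mathbf P\|,\|\mathbf S\|\}$. ∎

## 4 Tensors of Border Rank 2

### 4.1 Result

**Theorem 4.1** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $d\ge3$, and let $\mathbf w\in\otimes^d\mathbb K^2$ have rank $>2$. There are $\gamma,C>0$, depending only on $\mathbf w$, such that all elementary tensors $\mathbf x,\mathbf y$ satisfy*

$$\gamma\le\eta+C\sqrt\eta\,\big(\|\mathbf x\|+\|\mathbf y\|\big),\qquad\text{where }\eta:=\|\mathbf w-\mathbf x-\mathbf y\|.\tag{4.1}$$

**Corollary 4.2 (Hackbusch)** *Assume (3.1). For each $\mathbf w\in\mathcal B$ there is $c>0$ with $\delta(\mathbf w,\varepsilon)\ge c\,\varepsilon^{-1/2}$ for all sufficiently small $\varepsilon$. In particular, if $\mathbf w\in\overline{\mathcal R_2}$ satisfies $\delta(\mathbf w,\varepsilon)=o(\varepsilon^{-1/2})$, even only along one sequence $\varepsilon\to0$, then $\mathbf w\in\mathcal R_2$.*

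**Proof.** In the model space, (4.1) gives $\|\mathbf x\|+\|\mathbf y\|\ge\gamma/(2C\sqrt\varepsilon)$ whenever $\eta<\varepsilon\le\gamma/2$. So we may take $c=\gamma/(2\sqrt2\,C)$. For other spaces apply Proposition 3.1. ∎

### 4.2 Elimination of One Term

A tensor $\mathbf z\in\otimes^{d-1}\mathbb K^2$ can be written as a matrix with two rows, indexed by one chosen direction. Selecting two columns gives a $2\times2$ matrix $M(\mathbf z)$. We call the linear map $M$ a *selection*. It does not increase the Euclidean norm, and it maps elementary tensors to singular matrices.

If $\mathbf z$ is not elementary, then $M(\mathbf z)$ is invertible for some selection. Indeed, otherwise all columns belonging to the direction $k$ lie on one line $\mathbb Ku_k$, for every $k$, and then $\mathbf z$ is a multiple of $\bigotimes_ku_k$.

Now write an arbitrary $\mathbf w\in\otimes^d\mathbb K^2$ as $\mathbf w=e_1\otimes\mathbf w_1+e_2\otimes\mathbf w_2$. Fix a selection $M$ and put $M_i:=M(\mathbf w_i)$.

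**Lemma 4.3** *Let $\mathbf x,\mathbf y$ be elementary, $\eta:=\|\mathbf w-\mathbf x-\mathbf y\|$, and $\mathbf x=a\otimes\mathbf x'$ with a unit vector $a=(\alpha,\beta)^{\mathsf T}$. Then*

$$|\det(\alpha M_2-\beta M_1)|\le\|\mathbf w\|\,\eta.\tag{4.2}$$

**Proof.** Apply the functional $(\xi_1,\xi_2)\mapsto\alpha\xi_2-\beta\xi_1$, which has norm 1, in the first direction, and then apply $M$. This maps $\mathbf x$ to zero, $\mathbf y$ to a singular matrix, and $\mathbf w$ to $N:=\alpha M_2-\beta M_1$. Thus $N$ has norm at most $\|\mathbf w\|$ and lies within $\eta$ of a singular matrix. Its two singular values are therefore at most $\|\mathbf w\|$ and $\eta$, and their product is $|\det N|$. ∎

### 4.3 Proof of Theorem 4.1

**(a) Location of the factors.** Since $\operatorname{rank}(\mathbf w)>2$, the slices $\mathbf w_1,\mathbf w_2$ are not both elementary. W.l.o.g. let $\mathbf w_1$ be non-elementary, and choose $M$ with $\det M_1\ne0$. Let $\lambda,\mu\in\mathbb C$ be the eigenvalues of $M_1^{-1}M_2$. They do not depend on $\mathbf x,\mathbf y$. Inequality (4.2) becomes

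$$|\beta-\lambda\alpha|\,|\beta-\mu\alpha|\le C_1^2\,\eta\qquad\text{with }C_1^2:=\|\mathbf w\|/|\det M_1|.$$

For $\mathbb K=\mathbb R$ replace $\lambda,\mu$ by their real parts, which does not increase the left-hand side. One of the two factors on the left is at most $C_1\sqrt\eta$. Hence $a$ lies within $C_1\sqrt\eta$ of one of the lines $\mathbb K(1,\lambda)^{\mathsf T}$ and $\mathbb K(1,\mu)^{\mathsf T}$.

The same argument applies to every direction $j$, and to $\mathbf y$ in place of $\mathbf x$. We obtain a constant $C_j$ and a union $\Lambda_j$ of at most two lines, both determined by $\mathbf w$ alone. The normalised $j$-th factors of $\mathbf x$ and $\mathbf y$ lie within $C_j\sqrt\eta$ of $\Lambda_j$.

**(b) Moving the factors.** Write $\mathbf x=\xi\bigotimes_ja_j$ with $\|a_j\|=1$ and $|\xi|=\|\mathbf x\|$. Let $\hat a_j$ be the orthogonal projection of $a_j$ onto the nearest line in $\Lambda_j$, so that $\|\hat a_j\|\le1$. Set $\hat{\mathbf x}:=\xi\bigotimes_j\hat a_j$ and define $\hat{\mathbf y}$ likewise. Exchanging one factor at a time gives

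$$\|\mathbf x-\hat{\mathbf x}\|\le C\sqrt\eta\,\|\mathbf x\|,\qquad\|\mathbf y-\hat{\mathbf y}\|\le C\sqrt\eta\,\|\mathbf y\|\qquad\text{with }C:=\textstyle\sum_jC_j.$$

The set $\mathcal E:=\{\bigotimes_ju_j:u_j\in\Lambda_j\}$ is a finite union of lines. Hence $\mathcal E+\mathcal E$ is a finite union of subspaces and is closed. It is contained in $\mathcal R_2$, so it does not contain $\mathbf w$. Since $\hat{\mathbf x},\hat{\mathbf y}\in\mathcal E$,

$$0<\gamma:=\operatorname{dist}(\mathbf w,\mathcal E+\mathcal E)\le\|\mathbf w-\hat{\mathbf x}-\hat{\mathbf y}\|\le\eta+C\sqrt\eta\,\big(\|\mathbf x\|+\|\mathbf y\|\big).\qquad∎$$

## 5 Sharpness and Uniformity

The proof of the main theorem is complete. Two further assertions accompany it in [7, §4.1]: the order $\varepsilon^{-1/2}$ is attained, and it is also the order of $\delta_1$ in (2.2). We prove them here for completeness.

**Theorem 5.1** *In the model space there are $c_d,C_d>0$, depending only on $d$, such that*

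$$c_d\operatorname{dist}(\mathbf w,\partial\mathcal B)\,\varepsilon^{-1/2}\le\delta(\mathbf w,\varepsilon)\le C_d\,\varepsilon^{-1/2}$$

*for all $\mathbf w\in\mathcal B$ with $\|\mathbf w\|=1$ and all $0<\varepsilon\le1/2$.*

Together with Proposition 3.1 and Corollary 4.2, this gives $\delta(\mathbf w,\varepsilon)\sim\varepsilon^{-1/2}$ for each $\mathbf w\in\mathcal B$ in any space satisfying (3.1).

For this supplement we use the known fact that the tensors in $\mathcal B$ are tangent to the set of elementary tensors (cf. [3], [1], and [4, Lemma 2.10] for the symmetric case). Let $\mathbf e:=\otimes^de_1$, and let $\mathbf f_j$ arise from $\mathbf e$ by replacing the $j$-th factor by $e_2$. Define

$$F(z):=z_0\bigotimes_{j=1}^d(e_1+z_je_2)\quad\text{for }z\in\mathbb K^{d+1},\qquad z^*:=(1,0,\dots,0).$$

**Lemma 5.2** *Up to isometries of the factors $\mathbb K^2$, each $\mathbf w\in\mathcal B$ in the model space has the form*

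$$\mathbf w=F'(z^*)\,s=s_0\mathbf e+\sum_{j=1}^ds_j\mathbf f_j\qquad(s\in\mathbb K^{d+1}).\tag{5.1}$$

**Proof.** Let $\mathbf x_n+\mathbf y_n\to\mathbf w$ with elementary terms. By (4.1) and the boundedness of the sums, $t_n:=\|\mathbf x_n\|\to\infty$. Along a subsequence, $\mathbf x_n/t_n$ and $-\mathbf y_n/t_n$ have a common elementary limit of norm 1. After applying isometries, this limit is $\mathbf e$.

An elementary tensor near $\mathbf e$ equals $F(z)$, where $z_0$ is its $\mathbf e$-component and $z_j$ is its $\mathbf f_j$-component divided by $z_0$. These formulae are Lipschitz continuous near $\mathbf e$. Hence $\mathbf x_n=t_nF(p_n)$ and $\mathbf y_n=-t_nF(q_n)$, where $p_n,q_n\to z^*$ and $h_n:=t_n(p_n-q_n)$ is bounded. It follows that $\mathbf x_n+\mathbf y_n=F'(z^*)h_n+o(1)$. So $\mathbf w$ lies in the range of $F'(z^*)$. ∎

**Proof of Theorem 5.1.** (a) Let $\mathbf w$ be any tensor (5.1). The quotient $\frac1{2t}[F(z^*+ts)-F(z^*-ts)]\in\mathcal R_2$ has error $O(t^2)$ and terms of size $O(1/t)$. For $\|s\|=\|\mathbf w\|=1$ and $0<t\le1$ the constants depend only on $d$. Choosing $t$ as a small multiple of $\sqrt\varepsilon$ proves the upper bound.

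(b) Apply Lemma 4.3 to (5.1), with the selection in which $i_2,i_3$ vary and all later indices equal 1. Then

$$M_1=\begin{bmatrix}s_0&s_3\\s_2&0\end{bmatrix},\qquad M_2=\begin{bmatrix}s_1&0\\0&0\end{bmatrix},\qquad\text{so that}\quad|s_2s_3|\,|\beta|^2\le\|\mathbf w\|\eta.$$

The $\mathbf f_1$-component of $\mathbf x$ has modulus at most $|\beta|\,\|\mathbf x\|$, and the analogous bound holds for $\mathbf y$. With $m:=\|\mathbf x\|+\|\mathbf y\|$ we get

$$(|s_1|-\eta)\sqrt{|s_2s_3|}\le m\sqrt{\|\mathbf w\|\eta}.\tag{5.2}$$

If $s_1s_2s_3\ne0$, this excludes $\eta=0$, and (a) shows that $\mathbf w\in\mathcal B$. By continuity, every tensor (5.1) lies in $\overline{\mathcal B}$.

Now let $\mathbf w\in\mathcal B$, $\|\mathbf w\|=1$ and $\eta<\varepsilon\le1/2$. Order the directions so that $|s_1|\ge\dots\ge|s_d|$. Since $m\ge1/2$, (5.2) yields

$$|s_1s_3|\le|s_1|\sqrt{|s_2s_3|}\le\varepsilon+m\sqrt\varepsilon\le3m\sqrt\varepsilon.$$

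(c) It remains to show $\operatorname{dist}(\mathbf w,\partial\mathcal B)\le2^{d/2}\sqrt{d+1}\,|s_1s_3|$. The tensor $\mathbf u:=s_0\mathbf e+s_1\mathbf f_1+s_2\mathbf f_2$ lies in $\mathcal R_2\cap\overline{\mathcal B}\subset\partial\mathcal B$.

If $|s_0|\le|s_1|$, then $|s_1|\ge(d+1)^{-1/2}$. Thus $\|\mathbf w-\mathbf u\|\le\sqrt d\,|s_3|\le(d+1)|s_1s_3|$, which suffices.

Otherwise $|s_0|\ge(d+1)^{-1/2}$. In each direction $j\ge3$, apply to $\mathbf u$ the map $e_1\mapsto e_1+(s_j/s_0)e_2$, $e_2\mapsto e_2$. These invertible maps preserve $\mathcal B$, so the image $\tilde{\mathbf u}$ lies in $\partial\mathcal B$. It has the same components as $\mathbf w$ along $\mathbf e,\mathbf f_1,\dots,\mathbf f_d$. Each other nonzero component equals $s_0\prod_{j\in J}(s_j/s_0)$, where $J$ has at least two elements and one of them is $\ge3$. Its modulus is at most $|s_1s_3|/|s_0|$. As there are fewer than $2^d$ such components, $\|\mathbf w-\tilde{\mathbf u}\|$ satisfies the required bound. ∎

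**Remark 5.3** *In the model space, (2.2) holds with $\delta_1(\varepsilon)=c_d\,\varepsilon^{-1/2}$ for $\varepsilon\le1/2$, and this order cannot be improved.*

**Proof.** By Theorem 5.1 we only need one $\mathbf w\in\mathcal B$ with positive distance from $\partial\mathcal B$. The images of the tensors (5.1) under isometries of the factors form a closed set, which therefore contains $\partial\mathcal B$. By (5.2), a member of $\partial\mathcal B$ has $s_j=0$ for some $j\ge1$. Its matrix with rows indexed by the direction $j$ then has rank $\le1$. For the tensor (1.1) all $d$ of these matrices have rank 2, and this property persists in a neighbourhood. ∎

## References

[1] Buczyński, J., Landsberg, J.M.: On the third secant variety. J. Algebraic Combin. **40**, 475–502 (2014)

[2] Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer, Berlin (1997)

[3] De Silva, V., Lim, L.H.: Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. **30**, 1084–1127 (2008)

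[4] Eisenmann, H., Uschmajew, A.: Maximum relative distance between real rank-two and rank-one tensors. Ann. Mat. Pura Appl. **202**, 993–1009 (2023); arXiv:2111.12611

[5] Falcó, A., Hackbusch, W.: On minimal subspaces in tensor representations. Found. Comput. Math. **12**, 765–803 (2012)

[6] Hackbusch, W.: A note on nonclosed tensor formats. Vietnam J. Math., published online (2019)

[7] Hackbusch, W.: Minimal divergence for border rank-2 tensor approximation. Preprint 98/2020, Max-Planck-Institut für Mathematik in den Naturwissenschaften, Leipzig (2020)

[8] Ja'Ja', J.: Optimal evaluation of pairs of bilinear forms. SIAM J. Comput. **8**, 443–462 (1979)

[9] Liu, M.: Precision complexity of algebraic computation: from border rank to quantization and dropout. arXiv:2612.21447 (2026)

[10] Wilkinson, J.H.: The Algebraic Eigenvalue Problem. Clarendon Press, Oxford (1965)

[11] Xie, Y.: Recursive reasoning exploration: mathematical research through evolving reasoning graphs. Case study: an exact certificate-degree theorem for two-term tensor decompositions. arXiv:2611.02186 (2026)
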